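\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Generic Identifiability of the Agents' Information in Possibly Non-Invertible Nonlinear Models: The Least Recoverable Analytic Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

This article asks whether the information that economic agents hold beyond the observed history remains identifiable once linearity is dropped. We compare a multivariate data generating model with all its \emph{rivals}. These are the nonlinear state space models of any finite dimension which generate the same law, have as many i.i.d.\ shocks as observables, and whose states and shocks can be recovered from the two-sided observed path, all maps being piecewise analytic. Rivals need not be invertible.

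Suppose that the data generating model is analytic and stable, has non-singular impact, and satisfies a uniform nonlinear version of the condition that no zero lie on the unit circle. We prove that, for almost every perturbation of the densities of its independent shocks, the agents in every rival know its current and past shocks. Its information flow is therefore identified as the least one among all rivals. For linear structural VARMA models with non-singular impact and regular densities, the same holds whenever no log-density is piecewise polynomial. If some log-densities are polynomials instead, we determine the least flow exactly. When the true flow is the least one, a rival satisfying the same stability and unit circle conditions has at least the true number of zeros inside the unit circle, with equality if and only if it has the true flow. The main tool is a bound, in terms of the state dimension alone, on how much the future can add to the score of the past.

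\medskip
\noindent Keywords: Non-invertibility, nonlinear state space models, structural VARMA models, partial indices, recoverability, identifiability

\noindent JEL classification: C32, C51, E32

\section{Introduction}

A structural model is non-invertible when its agents know more than an econometrician can learn from current and past observations \citep{HS91,LR94}. Second moments cannot measure this gap. In linear models, independent non-Gaussian shocks can \citep{CH04,GMR20,Velasco20}. \citet{Funovits20} uses this fact to split structural vector autoregressive moving average (SVARMA) models into fundamentalness regimes. A regime is labelled by the number of moving average zeros inside the unit circle, which is the sum of the partial indices of a Wiener-Hopf factorisation. One purpose is to let the data evaluate the informational assumptions of dynamic stochastic general equilibrium (DSGE) models.

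These results compare a linear model with other linear models, whereas DSGE models are nonlinear. The difference is known to matter: \citet{KPM25} show that independence and non-Gaussianity have essentially no power to identify shocks when the structural function is unrestricted. Consider the bivariate model $y_t=\eps_t+B\eps_{t-1}$ with independent Student shocks, where both eigenvalues of $B$ exceed one in modulus. It has two zeros inside the unit circle. Could a nonlinear economy, perhaps with hundreds of state variables, generate the same data with one such zero, or with two zeros but differently informed agents? If so, the estimated regime would describe the functional form rather than the economy. The same question arises when the true model is itself nonlinear.

We answer it for the following class of rivals, which we call \emph{representations}. They are finite-dimensional state space models with as many shocks as observables. Their states and shocks are recoverable from past, present and future observations \citep[cf.][]{CJ22}, and both the model and the recovery map are analytic on open sets of probability one. Neither stability nor non-singular impact is required of them, so informational delays are allowed. The data generating model is required to be \emph{hyperbolic}: analytic with bounded derivatives, stable, and without zeros on the unit circle in a uniform sense. Its shocks are independent with regular positive densities. We obtain three results.

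\begin{enumerate}
\item Take any hyperbolic transmission mechanism with non-singular impact. For almost every perturbation of given analytic shock densities, the agents in every representation know the true shocks up to the current date (Theorem \ref{thm:nonlinear}). The true information flow is thus the least one, and so is determined by the law of the observations.
\item For linear SVARMA models, genericity can be replaced by an explicit condition (Theorem \ref{thm:linear}). Under non-singular impact, every shock whose log-density is not piecewise polynomial is known to the agents in every representation. If the remaining log-densities are polynomials, then these shocks and the observations generate the least flow.
\item Suppose that the true flow is the least one. Then every hyperbolic rival has at least as many zeros inside the unit circle as the true model. If it has equally many, it has the same flow and the same generalised impulse responses, and a recursive ordering identifies the shocks themselves (Corollaries \ref{cor:regime} and \ref{cor:static}).
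\end{enumerate}

In the example, the answer is therefore no, among hyperbolic rivals of any dimension. A least element is all that can be asked for, since agents may always be told the shocks in advance without changing the data.

Next, we discuss related work. Recent identification analyses of nonlinear structural autoregressions \citep{DM26,GL25,Virolainen26} concern models in which the shocks are functions of current and lagged observables, so that invertibility holds by construction. The special question whether an \emph{invertible} rival exists is close to the existence of a finite-dimensional filter. This is known to force exponential families \citep{Sawitzki81,FR90}, and our Lemma \ref{lem:functional} builds on the argument of \citet{Dynkin51} for location families. Such reasoning cannot compare two non-invertible models, because typically neither has a finite-dimensional filter. The new ingredient is Theorem \ref{thm:score}: in any representation, invertible or not, the agents know the score of the past observations up to boundedly many unknown scalars. Our genericity argument follows the method of \citet{SYC91}. We are not aware of an earlier result that identifies the agents' information against nonlinear non-invertible alternatives.

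The article proceeds as follows. Section 2 defines representations and hyperbolic models and extends the fundamentalness regime to the latter. Section 3 contains the identifiability results and discusses the assumptions. Section 4 concludes. We do not treat estimation.

The symbol $z$ stands for a complex variable and for the lag operator, and $\top$ for transposition. Subscripts on maps denote partial derivatives. A \emph{window} $W$ is a finite interval of dates; $y_W$ stacks the observations inside it and $y_{W^c}$ those outside. A sequence is \emph{tempered} if it grows at most polynomially. Stationary sequences with finite mean are almost surely (a.s.) tempered. All $\sigma$-fields are completed.

\section{Model}

\subsection{Representations and Information Flows}

Let $(y_t)_{t\in\mathbb Z}$ be a strictly stationary process in $\R^n$. We consider the nonlinear version
\begin{equation}\label{eq:model}
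x_t=A(x_{t-1},\eta_t),\qquad y_t=C(x_{t-1},\eta_t),\qquad x_t\in\R^d,\quad \eta_t\in\R^n,
\end{equation}
of the square state space system in \citet{FRSW07}. Its \emph{information flow} is the filtration $\F_t=\sigma(x_s,\eta_s:s\le t)$.

\begin{defn}\label{def:rep}
A stationary solution $(x_t,\eta_t,y_t)$ of \eqref{eq:model} is a \emph{representation} of $(y_t)$ if the following conditions hold.
\begin{enumerate}
\item[(R1)] The shock $\eta_t$ is independent of $\F_{t-1}$ and has a density which is $C^1$ on an open set of probability one. The maps $A$ and $C$ are real analytic on an open set which contains $(x_{t-1},\eta_t)$ a.s.
\item[(R2)] For each date $t$ and window $W$, $(x_t,\eta_t)$ is a.s.\ equal to a Borel function of $(y_W,y_{W^c})$ which, for almost every $y_{W^c}$, is analytic in $y_W$ on an open set of conditional probability one.
\end{enumerate}
The model has \emph{non-singular impact} if $A$ and $C$ are analytic everywhere and each $C(x,\cdot)$ is a diffeomorphism of $\R^n$. It is \emph{invertible} if $\F_t=\sigma(y_s:s\le t)$.
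\end{defn}

Kinks and regime switches are allowed in (R1). An invertible model with non-singular impact satisfies (R2) automatically, because its state before the window is a function of $y_{W^c}$. By (R2), all observationally equivalent representations live on the probability space of $(y_t)$, so that their flows can be compared. A flow is the \emph{least} one if it belongs to a representation and is contained, date by date, in the flow of every representation. If it exists, it is determined by the law of $(y_t)$.

\begin{lem}\label{lem:state}
In every representation, $\F_t=\sigma(x_t,\ y_s:s\le t)$.
\end{lem}

\begin{proof}
A bounded $\F_t$-measurable variable is a function of the observed path, hence of $x_t$, $(y_s)_{s\le t}$ and $(\eta_s)_{s>t}$. Taking the conditional expectation given $\F_t$ integrates out the last argument and leaves the variable unchanged.
\end{proof}

\subsection{Hyperbolic Models and their Fundamentalness Regime}

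For a real sequence $\mathbf x=(x_t,e_t)_{t\in\mathbb Z}$ put
\[
\mathcal G(\mathbf x)_t=\bigl(x_t-A(x_{t-1},e_t),\ C(x_{t-1},e_t)\bigr),
\]
and let $J(\mathbf x)$ be the banded Jacobian matrix of $\mathcal G$.

\begin{assumption}[Hyperbolicity]\label{ass:hyp}
\begin{enumerate}
\item[(a)] $A$ and $C$ extend holomorphically, with bounded first derivatives, to a complex strip of constant width around $\R^{d+n}$.
\item[(b)] Products of $j$ matrices $A_x$, evaluated at arbitrary real points, are bounded in norm by $c\rho^j$ for some $c<\infty$ and $\rho<1$.
\item[(c)] $J(\mathbf x)$ is invertible on $\ell^2$, with inverse bounded uniformly in $\mathbf x$.
\end{enumerate}
\end{assumption}

A \emph{hyperbolic model} is such a pair $(A,C)$ driven by i.i.d.\ shocks with finite mean and a density as in (R1). By (a) and (b), backward iteration converges to a stationary state with finite mean which is a function of current and past shocks. We always use this solution.

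\begin{example}\label{ex:svarma}
Consider the SVARMA model
\begin{equation}\label{eq:svarma}
a(z)y_t=b(z)\eps_t,\qquad \det a(z)\ne0\ \ (|z|\le1),\qquad \det b(z)\neq0\ \ (|z|=1),
\end{equation}
with $n\times n$ polynomial matrices of degrees $p$ and $q$, and $a(0)=I_n$. Take the last $p$ observations and $q$ shocks as the state. Then $J$ is a block Laurent matrix whose symbol has determinant $\det b(z)$, so Assumption \ref{ass:hyp} holds. It continues to hold after adding nonlinear terms as in (a) with small derivatives. The nonlinearity need not be small, however: $y_t=\eps_t+2\eps_{t-1}+\beta\tanh(\eps_{t-1})$ satisfies Assumption \ref{ass:hyp} for all $\beta\ge0$.
\end{example}

We denote the state of the data generating model by $\xi_t\in\R^{d_0}$, its shocks by $\eps_t$, and its flow by $\Es_t=\sigma(\eps_s:s\le t)$. The next assumption concerns only this model.

\begin{assumption}[Densities]\label{ass:dens}
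The components of $\eps_t$ are independent with densities $e^{\psi_i}$. Each $\psi_i:\R\to\R$ is continuous and is analytic outside a finite set, $|\psi_i'|$ is bounded by a polynomial, and $\E|\eps_{i,t}|+\E|\psi_i'(\eps_{i,t})|<\infty$.
\end{assumption}

We write $\psi'(\eps_t)$ for the vector with entries $\psi_i'(\eps_{i,t})$. The law of $(y_t)$ is called \emph{smooth} if, for each window, $y_W$ has a positive conditional density $p_\omega$ given $y_{W^c}=\omega$ which is a.s.\ $C^1$ near the realised $y_W$. The \emph{score} is $S_t=\nabla_{y_t}\log p_\omega(y_W)$ for $t\in W$. It does not depend on the window.

\begin{lem}\label{lem:density}
Let $v$ be a random vector and $\omega$ a random sequence. Suppose that $\E\nabla_v\varphi=-\E[\varphi S]$ for all bounded $C^1$ functions $\varphi$ of finitely many coordinates of $(v,\omega)$ with bounded gradient, where $S=S(v,\omega)$ is integrable and locally bounded in $v$. Then $v$ has a positive, locally Lipschitz conditional density given $\omega$, whose logarithmic gradient is $S$ almost everywhere.
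\end{lem}

\begin{proof}
Testing with products shows that almost every conditional law $\mu$ satisfies $\nabla\mu=S\mu$ as distributions. Hence $\mu$ has a density $p$ of locally bounded variation. Repeated use of the Sobolev embedding in $\nabla p=Sp$ makes $p$ locally Lipschitz. The functions $\log(p+\epsilon)$ are locally Lipschitz uniformly in $\epsilon>0$, so $p$ has no zero.
\end{proof}

\begin{prop}\label{prop:hyp}
Consider a hyperbolic model.
\begin{enumerate}
\item[(a)] It is a representation of its output.
\item[(b)] If its shocks $\eps_t$ satisfy Assumption \ref{ass:dens}, the output has a smooth law. In model \eqref{eq:svarma}, $S_s=\sum_t w_{t-s}^\top\psi'(\eps_t)$, where $b(z)^{-1}a(z)=\sum_{j\in\mathbb Z}w_jz^j$ on the unit circle.
\item[(c)] Let $k(z)=C_\eta+zC_x(I-zA_x)^{-1}A_\eta$ be the linearisation at any real point. The number $m$ of zeros of $\det k(z)$ inside the unit circle does not depend on the point. At every path, the matrix $(\partial x_0/\partial y_s)_{s\ge1}$ has rank $m$.
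\end{enumerate}
\end{prop}

We call $m$ the \emph{regime} of the model. In \eqref{eq:svarma}, it is the sum of the partial indices of $b(z)$.

\begin{proof}
We use two known results. The inverse of a bounded banded matrix which is invertible on $\ell^2$ decays geometrically away from the diagonal, with constants depending only on the bandwidth and the two norms \citep{DMS84}. A $C^1$ map between Banach spaces whose derivative has a uniformly bounded inverse is a diffeomorphism \citep[Hadamard's theorem, see][]{Schwartz69}.

(a) For every $\mathbf x$, the map $\mathbf h\mapsto\mathcal G(\mathbf x+\mathbf h)-\mathcal G(\mathbf x)$ is thus an analytic diffeomorphism of $\ell^2$. Integrating $J^{-1}$ along a segment in the image gives, for some $c$ and $\rho<1$,
\begin{equation}\label{eq:lip}
|\mathbf x_t-\tilde{\mathbf x}_t|\le c\sum_s\rho^{|t-s|}\,|\mathcal G(\mathbf x)_s-\mathcal G(\tilde{\mathbf x})_s|
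\end{equation}
whenever $\mathbf x-\tilde{\mathbf x}\in\ell^2$. By truncating the difference and using dominated convergence, \eqref{eq:lip} extends to all tempered sequences. So $\mathcal G$ is injective on tempered sequences and has a Borel inverse. The states and shocks are given by $\mathcal G^{-1}(0,y)$, which is analytic along $\ell^2$ perturbations of $y$.

(b) Let $V_{ts}=\partial\eps_t/\partial y_s$, which is a block of $J^{-1}$. The derivatives $\partial y_r/\partial\eps_t$ decay geometrically, and $\sum_t(\partial y_r/\partial\eps_t)V_{ts}$ equals $I_n$ for $r=s$ and zero otherwise. Varying $\eps_t$, and the states along with it, changes $J^{-1}$ at the rate $-J^{-1}\dot JJ^{-1}$, where $\dot J$ is banded with bounded entries. Hence $\partial V_{ts}/\partial\eps_t$ also decays geometrically in $|t-s|$. For a test function $\varphi$ of finitely many observations, integration by parts in each $\eps_t$, as in the Malliavin calculus, yields
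\[
\E\nabla_{y_s}\varphi=\sum_t\E\bigl[V_{ts}^\top\nabla_{\eps_t}\varphi\bigr]=-\E[\varphi S_s],\qquad
S_s=\sum_t\bigl(V_{ts}^\top\psi'(\eps_t)+\operatorname{div}_{\eps_t}V_{ts}\bigr),
\]
with the divergence taken column by column. This series is integrable. For fixed $y_{W^c}$ it converges locally uniformly in $y_W$, so Lemma \ref{lem:density} applies. By the Borel-Cantelli lemma, the distance of $\eps_{i,t}$ from the singular points of $\psi_i$ is a.s.\ bounded below by a positive random multiple of $\rho^{|t|}$. By \eqref{eq:lip}, $S_s$ is therefore continuous near the realised $y_W$. In the linear case $V_{ts}=w_{t-s}$ is constant.

(c) Fix $\mathbf x$ and consider the homogeneous equations $J(\mathbf x)(\dot x,\dot e)=0$. Let $U^-$ be the set of values $\dot x_0$ of $\ell^2$ solutions of the equations dated $t\le0$, and define $U^+$ likewise for the equations dated $t\ge1$. Injectivity of $J$ gives $U^-\cap U^+=\{0\}$. If the state equation at date $0$ is forced by a vector $v$, the solution satisfies $\dot x_0\in U^+$ and $\dot x_0-v\in U^-$. So the corresponding block of $J^{-1}$ is the projection onto $U^+$ along $U^-$. By the resolvent identity and geometric decay, this block is continuous under pointwise convergence of $\mathbf x$. Its rank equals its trace, hence $\dim U^-$ is the same for all $\mathbf x$.

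The columns of $\partial x_0/\partial y_s$, $s\ge1$, lie in $U^-$. They span it, because a solution on $t\le0$, continued with $\dot e_t=0$, has an $\ell^2$ output supported on $s\ge1$. Finally, let $\mathbf x$ be constant. By injectivity, a solution on $t\le0$ is determined by $\dot x_0$. So $\dim U^-$ is the rank of the Hankel matrix $(V_{ts})_{t\le0<s}$ of $k(z)^{-1}$. By Kronecker's theorem, this rank is the number of poles of $k(z)^{-1}$ in the unit disc, counted by McMillan degree. As $k(z)$ has no pole there, it equals the number of zeros of $\det k(z)$.
\end{proof}

\section{Identifiability Analysis}

\subsection{What the Agents Know about the Score}

The score is a function of the observed path which is determined by the observed law. It is therefore common to all representations. The score of the past depends on future observations, but from the point of view of the agents this dependence has bounded dimension.

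\begin{thm}\label{thm:score}
Let $(y_t)$ have a smooth law and a representation with state dimension $d$. Let $W=\{-N+1,\dots,0\}$, where $N$ is arbitrary.
\begin{enumerate}
\item[(a)] The vector $S_W$ lies a.s.\ in an affine subspace of $\R^{nN}$ which has dimension at most $d+4^d$ and is a Borel function of $(x_{-N},\eta_W)$.
\item[(b)] Under non-singular impact, let $q(y|x)$ be the density of $y_W$ given $x_{-N}=x$, and write $x_0=\Psi(x_{-N},y_W)$. Then, a.s., $S_W-\nabla_y\log q$ is a linear combination of the $y$-gradients of the $d+d^2$ entries of $(\Psi,\Psi_x)$, all evaluated at $(x_{-N},y_W)$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $K=nN$, $x=x_{-N}$, $\eta=\eta_W$, $y=y_W$, $\omega=y_{W^c}$ and $\theta=(x_{-N},x_0)$. Iterating \eqref{eq:model} gives $y=Y(x,\eta)$ and $x_0=\Phi(x,\eta)$, with maps which are a.s.\ analytic near the realised point. We compute the conditional law of $\eta$ given $\theta$ in two ways.

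\emph{Step 1: Two facts on conditioning.} The vector $\eta$ is independent of $\F_{-N}$ and $(\eta_t)_{t\ge1}$ jointly, and $\omega$ is a function of these and of $x_0=\Phi(x,\eta)$. Hence the conditional law $\nu$ of $\eta$ given $\theta$ is also its conditional law given $(\theta,\omega)$.

Secondly, let a random vector $X$ have density $p$, and let $h$ be analytic on an open set of probability one. The rank of $h$ is locally constant outside a null set. So the realised point a.s.\ lies in a chart $X=X(v,u)$ in which $h$ is an injective immersion of $u$ alone. Within this chart, the conditional law of $X$ given $h(X)$ is carried by the slice on which $u$ is constant, and its density in $v$ is a positive multiple of $p\,|\det(X_v,X_u)|$. This follows from Fubini's theorem, since countably many charts suffice. A change of chart only reparametrises the slice and changes the multiple.

\emph{Step 2: Conditioning first on $x$.} Let $r\le d$ be the local rank of $\Phi(x,\cdot)$. Select $r$ components $\Phi^\flat$ of $\Phi$ and $K-r$ coordinates $v$ of $\eta$ such that $(v,\Phi^\flat)$ is a chart, always taking the first admissible selection in a fixed order. Let $\eta(v)$ parametrise the local level set $\mathcal L$ of $\Phi(x,\cdot)$. Let $T=(\eta_v,M)$ be the Jacobian of the inverse chart, so that $\Phi^\flat_\eta\eta_v=0$ and $\Phi^\flat_\eta M=I_r$. If $g$ is the density of $\eta$, then near the realised point $\nu$ has the density
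\begin{equation}\label{eq:first}
\mathrm{const}\cdot g(\eta(v))\,|\det T(v)|.
\end{equation}

\emph{Step 3: Conditioning first on $\omega$.} By (R2), $x$, $\eta$ and $x_0$ are now analytic functions of $y$ near the realised point. The identities $Y(x,\eta)=y$ and $\Phi(x,\eta)=x_0$ hold there, by continuity and since $p_\omega>0$. Take a chart for $y$ adapted to $\theta$, as in Step 1. The map $y\mapsto\eta$ sends the slice into $\mathcal L$ and has the left inverse $Y(x,\cdot)$. It is therefore an embedding, and near the realised point $\nu$ is the image of the conditional law on the slice. In view of \eqref{eq:first}, the slice must have the same dimension as $\mathcal L$. We may thus write the chart as $y(v,u)$, with $u\in\R^r$ and with the coordinate $v$ of Step 2 on the slice.

The matrices $G_1=\partial x/\partial u$ and $G_2=\partial x_0^\flat/\partial u$ depend on $\omega$. However, they are constant on the slice, because $\theta$ is a function of $u$ alone. Differentiating the two identities gives
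\[
y_u=Y_xG_1+Y_\eta\eta_u,\qquad \Phi^\flat_\eta\eta_u=G_2-\Phi^\flat_xG_1 .
\]
So $\eta_u$ equals $M(G_2-\Phi_x^\flat G_1)$ up to combinations of the columns of $\eta_v$. Since $y_v=Y_\eta\eta_v$, the Jacobian determinant of the chart is
\begin{equation}\label{eq:Delta}
\Delta(v)=\det\bigl(Y_\eta\eta_v,\ \Xi G\bigr)\ne0,\qquad
\Xi=\bigl(Y_x-Y_\eta M\Phi^\flat_x,\ Y_\eta M\bigr),\quad G=\begin{pmatrix}G_1\\G_2\end{pmatrix}.
\end{equation}
Comparing with \eqref{eq:first} and using continuity, we obtain
\begin{equation}\label{eq:bridge}
p_\omega\bigl(Y(x,\eta(v))\bigr)\,|\Delta(v)|=\mathrm{const}\cdot g(\eta(v))\,|\det T(v)|
\end{equation}
for all $v$ near the realised value.

\emph{Step 4: Proof of (a).} By multilinearity, $\Delta(v)=\sum_I\det(G_I)D_I(v)$, where $I$ runs over the $\binom{d+r}{r}\le4^d$ selections of $r$ rows of $G$ and the corresponding columns of $\Xi$, and $D_I=\det(Y_\eta\eta_v,\Xi_I)$. The functions $D_I$ do not involve $\omega$. Let $\dot v$ be a direction in which all of them have zero derivative at the realised point. Logarithmic differentiation of \eqref{eq:bridge} gives
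\[
S_W^\top Y_\eta\eta_v\dot v=\partial_{\dot v}\log\bigl(g\,|\det T|\bigr).
\]
As $Y_\eta\eta_v$ is injective, these are at least $K-r-4^d$ independent linear equations for $S_W$. They depend only on $(x,\eta)$, in a Borel manner.

\emph{Step 5: Proof of (b).} Now $Y_\eta$ is invertible, $q=g/|\det Y_\eta|$ and $\Psi_x=\Phi_x-\Phi_\eta Y_\eta^{-1}Y_x$. Every $K\times r$ matrix $X$ satisfies $\det(\eta_v,X)=\det T\det(\Phi^\flat_\eta X)$. Hence \eqref{eq:Delta} becomes $\Delta=\det Y_\eta\det T\det(G_2-\Psi_x^\flat G_1)$, and \eqref{eq:bridge} says that on the slice
\[
p_\omega/q=\mathrm{const}\big/|\det(G_2-\Psi^\flat_xG_1)| .
\]
The tangent space of the slice is $\ker\Psi_y$. So $S_W-\nabla_y\log q$ is orthogonal to every direction in which both $\Psi$ and $\Psi_x$ have zero derivative.
\end{proof}

\subsection{Conditional Copies}

Let $(y_t)$ be generated by a hyperbolic model satisfying Assumption \ref{ass:dens}. In particular, it is ergodic. Fix any representation, with flow $(\F_t)$ and state dimension $d$. Keep its history up to date $0$ and continue it with independent sequences of future shocks. This yields \emph{copies} $y^1,y^2,\dots$ of the observed path. They agree up to date $0$, are conditionally i.i.d.\ given $\F_0$, and each has the law of $(y_t)$. For any function $Z$ of the path, such as a true shock, $Z^l$ denotes its value at $y^l$. Applying Theorem \ref{thm:score}(a) for all $N$ gives
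\begin{equation}\label{eq:rank}
\dim\operatorname{span}\bigl\{(S^l_t)_{t\le0}:l\ge1\bigr\}\le R:=d+4^d+1\qquad\text{a.s.}
\end{equation}
We will show that \eqref{eq:rank} fails if the agents do not know the true shocks. The next two lemmas provide sufficiently many different copies.

\begin{lem}\label{lem:atoms}
Let $Z_t$ be a fixed vector-valued function of the path shifted by $t$, and suppose that $\sigma(Z_t)\vee\F_t=\sigma(Z_0)\vee\F_t$ for $t\ge0$. Then either $Z_0$ is $\F_0$-measurable, or $Z_0^1,Z_0^2,\dots$ are a.s.\ distinct.
\end{lem}

\begin{proof}
Let $\mu_t$ be the mass which the conditional law of $Z_t$ given $\F_t$ assigns to the realised value. The sequence $(\mu_t)$ is stationary. For $t\ge0$, $\mu_t$ is also the mass which the conditional law of $Z_0$ given $\F_t$ assigns to the realised $Z_0$. On $\{\mu_0>0\}$, $Z_0$ equals one of countably many $\F_0$-measurable atoms, so that $\mu_t\to1$ by L\'evy's zero-one law. If $\{\mu_0>0\}$ has positive probability, ergodicity gives $\mu_t\to1$ a.s., and stationarity gives $\mu_0=1$ a.s. Otherwise the conditional law of $Z_0$ has a.s.\ no atoms.
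\end{proof}

\begin{lem}\label{lem:select}
Suppose that any two of $2^L$ sequences differ at infinitely many positions. Then one can select $L$ of them such that every non-empty subset of the selection has a member which, at infinitely many positions, differs from all other members of the subset.
\end{lem}

\begin{proof}
At each position, partition the sequences by their values. Some partition with at least two classes occurs infinitely often. Select a sequence from one of its smallest classes, discard this class, and repeat with the remaining sequences, which make up at least one half. In any subset, the member selected first has the stated property.
\end{proof}

\subsection{Identifiability of Nonlinear Models}

Fix log-densities $\psi_1,\dots,\psi_n$ which are analytic on $\R$ and satisfy Assumption \ref{ass:dens}, for example Gaussian ones, and fix an arbitrarily small $\tau>0$. For $\alpha=(\alpha_{ik})$ with $|\alpha_{ik}|\le\tau$, put
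\begin{equation}\label{eq:perturb}
\psi_i^\alpha(e)=\psi_i(e)+e^{-e^2}\sum_{k\ge0}\alpha_{ik}\frac{e^k}{k!}+\mathrm{const},
\end{equation}
where the argument $e$ is real and the factor $e^{-e^2}$ stands for $\exp(-e^2)$. The perturbation is analytic and bounded, with bounded derivative, so Assumption \ref{ass:dens} is preserved. ``Almost every $\alpha$'' refers to independent uniformly distributed coefficients.

\begin{thm}\label{thm:nonlinear}
Let $(A,C)$ satisfy Assumption \ref{ass:hyp} and have non-singular impact. For almost every $\alpha$, the following holds. If $(y_t)$ is generated by $(A,C)$ with independent shocks having the log-densities \eqref{eq:perturb}, then every representation of $(y_t)$ satisfies
\[
\Es_t\subseteq\F_t\qquad\text{for all }t .
\]
Thus $(\Es_t)$ is the least information flow.
\end{thm}

The exceptional set does not depend on the rival, and no genericity is required of $(A,C)$.

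\begin{proof}
Fix integers $L$ and $N$, and let $W=\{-N+1,\dots,0\}$. For initial states $\xi^1,\dots,\xi^L\in\R^{d_0}$ and $y\in\R^{nN}$, let $e^l_t$, $t\in W$, be the shocks which produce $y$ from $\xi^l$. The vector $e_t^l$ does not depend on observations after date $t$, and $\partial e^l_t/\partial y_t$ is non-singular. We refer to this as \emph{triangularity}. In the notation of Theorem \ref{thm:score}(b), applied to the true model, define
\[
\mathcal R(\alpha,y,\pi)=\nabla_y\sum_{l=1}^L\Bigl\{\gamma_l\log q^\alpha(y|\xi^l)+c_l^\top\operatorname{vec}(\Psi,\Psi_x)(\xi^l,y)\Bigr\},
\]
where $\pi=(\xi^l,\gamma_l,c_l)_{l\le L}$. The dimension $P=L(d_0+1)^2$ of $\pi$ does not depend on $N$. The vector $\mathcal R$ depends on $\alpha$ only through $\nabla_y\sum_{l,i,t}\gamma_l\psi_i^\alpha(e^l_{i,t})$. Let $\bar\alpha$ collect the coefficients with $k<2LN$.

\emph{Step 1: The exceptional set.} Let $\mathcal B$ be the set of $(\alpha,y)$ for which some $\pi$ satisfies
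\begin{equation}\label{eq:bad}
\mathcal R(\alpha,y,\pi)=0,\qquad\operatorname{rank}\,\partial\mathcal R/\partial\bar\alpha\ge P+1 .
\end{equation}
This set is $\sigma$-compact. Fix $y$ and the coefficients outside $\bar\alpha$. The solutions $(\bar\alpha,\pi)$ of \eqref{eq:bad} lie in finitely many submanifolds of codimension $P+1$, whose projections on $\bar\alpha$ are null. By Fubini's theorem, almost every $\alpha$ has the property that, for all $L$ and $N$, the section $\mathcal B_\alpha\subseteq\R^{nN}$ is Lebesgue null. We fix such an $\alpha$.

\emph{Step 2: Few dates share a value.} Call a date $t$ \emph{repeating} if $e^l_{i,t}=e^k_{i,s}$ for some $i,k,l$ and some $s<t$. Fix $Ld_0+1$ different dates and one such equation for each. By triangularity, the equations have independent $y$-gradients. They therefore define a manifold of dimension $nN-1$ in the space of $(\xi^1,\dots,\xi^L,y)$, whose projection on $y$ is null. So for almost every $y$ there are at most $Ld_0$ repeating dates, whatever the initial states. Each of the $nL$ values at a repeating date is shared, in the same component, by at most one non-repeating date. Hence at most $Ld_0(1+nL)$ dates share a value with another date.

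\emph{Step 3: Separating dates give rank.} Call a date $t$ \emph{separating} if there are $i$ and $l$ with $\gamma_l\ne0$ such that $e^l_{i,t}\ne e^k_{i,t}$ for all $k\ne l$ with $\gamma_k\ne0$. Suppose that such a date shares no value with another date. By Hermite interpolation, some change of $\bar\alpha$ raises $(\psi_i^\alpha)'$ by one at $e^l_{i,t}$ and leaves it unchanged at all other values taken by component $i$. The resulting change of $\mathcal R$ is $\gamma_l\nabla_ye^l_{i,t}$. By triangularity, the vectors obtained from different dates are linearly independent. Together with Steps 1 and 2, this proves the following statement.
\begin{quote}
$(*)$ For almost every $y$, no $\pi$ with $\mathcal R(\alpha,y,\pi)=0$ has more than $P+Ld_0(1+nL)$ separating dates.
\end{quote}

\emph{Step 4: Conclusion.} Fix a representation with flow $(\F_t)$. For $t\ge0$, the true state $\xi_t$ is a function of $\xi_0$ and $(y_s)_{s\le t}$ by non-singular impact. Conversely, $\xi_0$ is a function of $\xi_t$ and $(y_s)_{s\le t}$ by Lemma \ref{lem:state}. Thus Lemma \ref{lem:atoms} applies to $Z_t=\xi_t$.

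Suppose that $\xi_0$ is not $\F_0$-measurable, so that the copies $\xi_0^l$ are distinct. Since the copies share their observations up to date $0$, the states $\xi^l_t$ are distinct at every date $t\le0$. The state is a function of current and past shocks. Hence any two of the arrays $(\eps^l_{i,t})_{i\le n,\,t\le0}$ differ at infinitely many positions.

Select $L=R+1$ copies by Lemma \ref{lem:select} and relabel them. By \eqref{eq:rank}, there is $\gamma\ne0$ with $\sum_l\gamma_lS^l_t=0$ for all $t\le0$. Apply Theorem \ref{thm:score}(b) to the true model and to each copy. For every $N$, this gives $\mathcal R(\alpha,y_W,\pi)=0$, where $\pi$ consists of the states $\xi^l_{-N}$, this $\gamma$, and suitable $c_l$. Here $e^l_t=\eps_t^l$. By Lemma \ref{lem:select}, applied to the support of $\gamma$, the number of separating dates tends to infinity with $N$. Since each $y_W$ has a density, this contradicts $(*)$.

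So $\xi_t$ is $\F_t$-measurable for all $t$. The same is true of $\eps_t$, which is a function of $(\xi_{t-1},y_t)$.
\end{proof}

\subsection{Identifiability of SVARMA Models against Nonlinear Rivals}

Call $\psi_i$ \emph{non-polynomial} if there is an open interval on which it is analytic and not a polynomial. This covers the Student and logistic densities and non-Gaussian finite mixtures of normals. It also covers the skewed generalised t densities used by \citet{Funovits20}, when their shape parameters satisfy $1\le\mathfrak p<\infty$, $\mathfrak q<\infty$ and $\mathfrak{pq}>1$. It does not cover the Laplace density.

\begin{thm}\label{thm:linear}
Let $(y_t)$ follow \eqref{eq:svarma} under Assumption \ref{ass:dens}. Let $\mathcal N$ be the set of $i$ for which $\psi_i$ is non-polynomial, and let $\kappa\ge0$ be the order of the pole of $b(z)^{-1}$ at zero.
\begin{enumerate}
\item[(a)] In every representation, $\eps_{i,t}$ is $\F_{t+\kappa}$-measurable for each $i\in\mathcal N$.
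\item[(b)] Suppose that $\det b(0)\ne0$, so that $\kappa=0$, and that $\psi_i$ is a polynomial on $\R$ for each $i\notin\mathcal N$. Then
\[
\F_t^*=\sigma(y_s,\ \eps_{i,s}:s\le t,\ i\in\mathcal N)
\]
is the least information flow.
\end{enumerate}
\end{thm}

The condition on the densities in (b) is automatic when they are analytic on $\R$. The role which Gaussian shocks play among linear rivals is thus taken over by all shocks with polynomial log-density.

The proof uses two lemmas. For a real invertible matrix $\Lambda$, let $|\Lambda|^s$ be the matrix which acts as $|\lambda|^s$ on the generalised eigenspace of each eigenvalue $\lambda$. It is real for real $s$.

\begin{lem}\label{lem:orbit}
Let $\Lambda$ be invertible with spectral radius below one, and let $H$ be holomorphic near the origin. Suppose that $H(\Lambda^jc)=0$ for a set of integers $j\ge0$ which contains arbitrarily long runs. Then $H(|\Lambda|^s\Lambda^jc)=0$ for every $j\ge0$ and all large real $s$. The threshold for $s$ depends on $H$ only through its domain.
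\end{lem}

\begin{proof}
Use coordinates adapted to the generalised eigenspaces, and give each monomial the weight $\mu$ equal to the product of the eigenvalues of its factors. Only finitely many monomials have $|\mu|$ above any positive level. At $\Lambda^jc$, the terms of $H$ with weight $\mu$ add up to $Q_\mu(j)\mu^j$, where $Q_\mu$ is a polynomial. At $|\Lambda|^s\Lambda^jc$ they add up to $|\mu|^sQ_\mu(j)\mu^j$. It therefore suffices to show that all $Q_\mu$ vanish.

If not, let $\rho$ be the largest $|\mu|$ with $Q_\mu\ne0$. The terms with $|\mu|<\rho$ sum to $O(\rho_1^j)$ for some $\rho_1<\rho$. The terms with $|\mu|=\rho$ form a non-zero solution of a linear recurrence, say of order $k$, whose roots all have modulus $\rho$. For $\rho_1<\rho_2<\rho$, this solution exceeds $\rho_2^j$ in modulus somewhere in every sufficiently late run of length $k$. This contradicts the hypothesis.
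\end{proof}

\begin{lem}\label{lem:functional}
Let $f$ be analytic and not a polynomial on an open interval $I$, and let $I_0$ be an open interval with compact closure in $I$. Let $h_1,\dots,h_L$ be distinct real linear combinations of functions $s\mapsto\rho^s$ with $0<\rho<1$. If $\sum_l\gamma_lf(e+h_l(s))=0$ for all $e\in I_0$ and all large $s$, then $\gamma=0$.
\end{lem}

\begin{proof}
Suppose that $\gamma\ne0$. For large $s$, the numbers $h_l(s)$ are distinct. By Newton's interpolation formula, the sum is then a combination of the divided differences of $f(e+\cdot)$ of orders $0,\dots,L-1$ at these nodes, with coefficients which do not depend on $e$ and are not all zero. Normalise the coefficients and let $s\to\infty$ along a subsequence. This shows that $f$ solves a non-trivial linear differential equation with constant coefficients on $I_0$.

Hence $f(e)=\sum_\zeta Q_\zeta(e)\exp(\zeta e)$ on $I$, with polynomials $Q_\zeta$, and $Q_\zeta\ne0$ for some $\zeta\ne0$. Comparing leading coefficients for this $\zeta$ gives $\sum_l\gamma_l\exp(\zeta h_l(s))=0$ for large $s$, hence for all complex $s$. The differences $h_l-h_k$ are non-zero and tend to zero, so they are not constant. Exponentials of entire functions with non-constant differences are linearly independent \citep{Borel97}, which is a contradiction.
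\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(a)]
Fix $i\in\mathcal N$ and a representation. For $s>\kappa$, the $i$-th row of $w_{-s}$ is generated by the non-zero poles of $b(z)^{-1}a(z)$ in the unit disc. If it vanishes for all such $s$, there is nothing to prove. Otherwise write it as $c^\top\Lambda^sB$, where $\Lambda$ is real and invertible with spectral radius below one and $(c^\top,\Lambda)$ is observable. Put $u_t=\sum_{s\ge1}\Lambda^sBy_{t+s}$. Then $\eps_{i,t}-c^\top u_t$ is a function of $(y_s)_{s\le t+\kappa}$, and $u_{t-1}=\Lambda(By_t+u_t)$. It suffices to show that $u_0$ is $\F_0$-measurable.

Suppose that it is not. By Lemma \ref{lem:atoms}, the vectors $\delta_l=u_0^l-u_0^1$ are a.s.\ distinct. Moreover,
\[
\eps^l_{i,-j}=\eps^1_{i,-j}+c^\top\Lambda^j\delta_l,\qquad j\ge\kappa .
\]
By observability and invertibility, any two of these sequences differ for infinitely many $j$.

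\emph{Step 1: A relation for one shock.} Write $\det a(z)=\sum_{j=0}^D\beta_jz^j$ and $\operatorname{adj}(a(z))b(z)=\sum_{j=0}^DB_jz^j$, where $\beta_0=1$. The formula in Proposition \ref{prop:hyp}(b) gives
\[
\sum_j\beta_j\psi'(\eps_{t+j})=\sum_jB_j^\top S_{t+j}.
\]
So if $\sum_l\gamma_lS_t^l=0$ for all $t\le0$, then the sequence $\sum_l\gamma_l\psi'(\eps_t^l)$, $t\le0$, is a linear function of its last $D$ values. Select $L=R+nD+1$ copies by Lemma \ref{lem:select}. By \eqref{eq:rank}, there is $\gamma\neq0$, supported on the selection, such that
\begin{equation}\label{eq:relation}
F_j(\eps^1_{i,-j})=0\quad\text{for all }j\ge\kappa,\qquad\text{where } F_j(e)=\sum_l\gamma_l\,\psi_i'(e+c^\top\Lambda^j\delta_l).
\end{equation}

\emph{Step 2: From zeros to identities.} Choose $I$ and $I_0$ as in Lemma \ref{lem:functional} for $f=\psi_i'$. Regard $\pi=(\gamma_l,\delta_l)_l$ as a free parameter, of dimension $P$ say. Fix distinct dates $j_0,\dots,j_P$ and orders $k_0,\dots,k_P\ge0$. Consider the points $(\pi,e_0,\dots,e_P)$ at which all arguments of $\psi_i'$ lie in $I$ and
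\[
F_{j_r}^{(k_r)}(e_r)=0\ne F_{j_r}^{(k_r+1)}(e_r),\qquad r=0,\dots,P .
\]
By the implicit function theorem, they form a manifold of dimension $P$. Its projection on $(e_0,\dots,e_P)$ is null. Hence, a.s.\ and for all $\pi$ simultaneously, there are only finitely many $j$ for which $\eps^1_{i,-j}$ lies in $I_0$ and is a zero of finite order of $F_j$. By \eqref{eq:relation}, $F_j$ vanishes identically on $I_0$ for all large $j$ with $\eps^1_{i,-j}\in I_0$. This set of $j$ a.s.\ contains arbitrarily long runs.

\emph{Step 3: Contradiction.} By Lemma \ref{lem:select}, there are $l^*$ in the support of $\gamma$ and $j^*$ such that $c^\top\Lambda^{j^*}\delta_{l^*}$ differs from $c^\top\Lambda^{j^*}\delta_l$ for all other $l$ in the support. For $e\in I_0$, the functions $H(v)=\sum_l\gamma_l\psi_i'(e+v^\top\delta_l)$ are holomorphic on a common neighbourhood of the origin. Lemma \ref{lem:orbit}, applied with $\Lambda^\top$, gives
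\[
\sum_l\gamma_l\psi_i'(e+h_l(s))=0,\qquad h_l(s)=c^\top\Lambda^{j^*}|\Lambda|^s\delta_l,
\]
for $e\in I_0$ and large $s$. Merge the terms with equal functions $h_l$. Evaluation at $s=0$ shows that the coefficient $\gamma_{l^*}\ne0$ is unaffected. This contradicts Lemma \ref{lem:functional}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(b)]
In view of (a), it remains to construct a representation with flow $(\F_t^*)$. For $i\notin\mathcal N$, write $\psi_i(e)=-\beta_ie^{D_i}+\cdots$, where $\beta_i>0$ and $D_i\ge2$ is even. In this proof, sums over $i$ run over $i\notin\mathcal N$.

\emph{Step 1: The unknown directions.} Let $\mathcal K$ be the space of tempered sequences $(\delta_t)_{t\le0}$ with $b(z)\delta_t=0$ and $\delta_{i,t}=0$ for $i\in\mathcal N$. Extended by zero, such a sequence produces an output supported on positive dates. It therefore lies in the range of the Hankel matrix $(w_{t-s})_{t\le0<s}$. So $\mathcal K$ is finite-dimensional, and the lag operator acts on it with eigenvalues among the zeros of $\det b(z)$ in the unit disc, which are non-zero. Thus $\mathcal K=\{(\Gamma M^tv)_{t\le0}:v\in\R^k\}$, where $k=\dim\mathcal K$, $M^{-1}$ represents the lag operator, the rows $i\in\mathcal N$ of $\Gamma$ vanish, and $\sum_jb_j\Gamma M^{-j}=0$.

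Choose $h\ge\max(q,1)$ and a linear map $\lambda$ which recovers $v$ from $(\Gamma M^tv)_{-h<t\le0}$. Put
\[
v_t=\lambda(\eps_{t-h+1},\dots,\eps_t),\qquad\bar\eps^{\,t}_s=\eps_s-\Gamma M^{s-t}v_t,\quad s\le t .
\]
Two tempered shock histories give the same $\bar\eps^{\,t}$ if and only if they differ by a shifted element of $\mathcal K$. This happens if and only if they have the same observations and the same components in $\mathcal N$. Hence $\sigma(\bar\eps^{\,t})=\F^*_t$. If $k=0$, then $\F_t^*=\Es_t$ and we are done.

\emph{Step 2: Their conditional law.} Integrate by parts along $\mathcal K$ and apply Lemma \ref{lem:density}. Up to an additive constant, the log-density of $v_t$ given $\F_t^*$ is
\begin{equation}\label{eq:filter}
\sum_{s\le t}\sum_i\bigl\{\psi_i\bigl(\bar\eps^{\,t}_{i,s}+(\Gamma M^{s-t}v)_i\bigr)-\psi_i(\bar\eps^{\,t}_{i,s})\bigr\}=-Q(v)+P_t(v),
\end{equation}
where $Q(v)=\sum_{j\le0}\sum_i\beta_i(\Gamma M^jv)_i^{D_i}$ is non-random. The polynomial $P_t$ lies in the finite-dimensional space $\mathcal V$ spanned by the powers $(\Gamma M^jv)_i^r$ with $j\le0$ and $1\le r<D_i$. The polynomial $Q$ grows at least quadratically, and every element of $\mathcal V$ is $o(Q)$ at infinity. So $\exp(-Q+P)$ is integrable, locally uniformly in $P$ in the complexification of $\mathcal V$.

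\emph{Step 3: The state.} Let $x_t$ consist of the last $p$ observations, the last $h$ entries of $\bar\eps^{\,t}$, and $P_t$. Put $r_{t+1}=\eps_{t+1}-\Gamma Mv_t$. The history $(\bar\eps^{\,t},r_{t+1})$ differs from the true one by a shifted element of $\mathcal K$. Hence $y_{t+1}$ equals $b(0)r_{t+1}$ plus a linear function of $x_t$.

Let $\mu$ be the value of $\lambda$ at the last $h$ entries of this history. Then $v_{t+1}=Mv_t+\mu$, and $\bar\eps^{\,t+1}$ is obtained by subtracting $(\Gamma M^{s-t-1}\mu)_s$ from the history. By \eqref{eq:filter},
\[
(-Q+P_{t+1})(Mv+\mu)=(-Q+P_t)(v)+\sum_i\psi_i\bigl(r_{i,t+1}+(\Gamma Mv)_i\bigr)+\mathrm{const},
\]
where the constant is fixed by $P_{t+1}(0)=0$. Thus $x_{t+1}$ is a polynomial function of $(x_t,r_{t+1})$. Composing with a linear projection onto $\mathcal V$ defines this function on the whole state space.

\emph{Step 4: The shocks.} For $i\in\mathcal N$, put $\eta_{i,t+1}=r_{i,t+1}=\eps_{i,t+1}$. These components are independent of $\F_t^*$ and the other components jointly. Given $\F_t^*$, the other components have a density proportional to
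\[
\int\exp\Bigl\{-Q(v)+P_t(v)+\sum_i\psi_i\bigl(r_i+(\Gamma Mv)_i\bigr)\Bigr\}\,dv .
\]
This density and its marginals are positive and analytic in $(P_t,r)$, and so are the successive conditional distribution functions. Use the latter to transform these components into independent standard normal variables $\eta_{i,t+1}$ \citep{Rosenblatt52}. Then $\eta_{t+1}$ is independent of $\F_t^*$, and $r_{t+1}$ is an analytic function of $(x_t,\eta_{t+1})$. This gives \eqref{eq:model} and (R1).

The state is polynomial in any finite set of observations, and the shocks are analytic in it, so (R2) holds. The flow is contained in $(\F_t^*)$ and contains its generators.
\end{proof}

\begin{example}
Let $y_t=\eps_t+B\eps_{t-1}$ be bivariate, and let $B$ have one eigenvalue inside and one outside the unit circle. Let the first shock be Student with finite mean, and let the second have density proportional to $\exp(-e^4)$. If the eigenvector belonging to the outer eigenvalue has a non-zero first entry, then $\mathcal K=\{0\}$, and the agents in every representation know both shocks. Otherwise $\F_t^*=\sigma(y_s:s\le t)$, and a nonlinear invertible model generates the same data, although neither shock is Gaussian.
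\end{example}

\subsection{Regime, Impulse Responses and the Static Problem}

\begin{cor}\label{cor:regime}
Let $(y_t)$ be generated by a hyperbolic model with regime $m$ which satisfies Assumption \ref{ass:dens} and whose flow is the least one. This holds in the setting of Theorem \ref{thm:nonlinear}, and for \eqref{eq:svarma} when $\det b(0)\ne0$ and all $\psi_i$ are non-polynomial. Then every hyperbolic model generating the same law has regime $\tilde m\ge m$. Equality holds if and only if its flow is $(\Es_t)$.
\end{cor}

\begin{proof}
Let $x_t$ be the state of the rival. By Lemma \ref{lem:state}, $\xi_0$ is a function of $x_0$ and $(y_s)_{s\le0}$. Fix the observations outside $\{1,\dots,N\}$. Both states are analytic in the remaining ones, which have a positive density. In a constant rank chart for $x_0$, Fubini's theorem and continuity show that $\xi_0$ is constant on the slices. Letting $N\to\infty$, we find that the rows of $(\partial\xi_0/\partial y_s)_{s\ge1}$ lie a.s.\ in the row space of $(\partial x_0/\partial y_s)_{s\ge1}$. Proposition \ref{prop:hyp}(c) gives $m\le\tilde m$. If the flows coincide, the same argument gives $\tilde m\le m$.

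Conversely, let $\tilde m=m$. The row spaces then coincide, so that $\partial x_0/\partial y_s=B\,\partial\xi_0/\partial y_s$ for all $s\ge1$, with one random matrix $B$. Changing finitely many true shocks perturbs the observed path differentiably in $\ell^2$. For $t\ge1$, the chain rule gives $\partial x_0/\partial\eps_t=B\,\partial\xi_0/\partial\eps_t=0$ a.s. As the densities are positive and the derivative is continuous, $x_0$ does not depend on $\eps_1,\dots,\eps_N$, for any $N$. By Kolmogorov's zero-one law, applied conditionally on $\Es_0$, the state $x_0$ is $\Es_0$-measurable. Lemma \ref{lem:state} gives $\F_0\subseteq\Es_0$.
\end{proof}

The regime is thus identified as the smallest one among all hyperbolic models which fit the law. Every model attaining it implies the same generalised impulse responses
\[
\E(y_{t+h}\mid\F_t)-\E(y_{t+h}\mid\F_{t-1})
\]
in the sense of \citet{KPP96}. What remains is the static problem of splitting the news at a given date into $n$ shocks. It is the same problem as in a nonlinear autoregression \citep{GL25}, and it needs further restrictions when $n\ge2$. Call a model \emph{recursive} if its shocks have independent components and the $i$-th component of $C$ depends only on $(x,\eta_1,\dots,\eta_i)$ and is strictly increasing in $\eta_i$.

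\begin{cor}\label{cor:static}
In Corollary \ref{cor:regime}, suppose that $\tilde m=m$ and that both models are recursive. Then $\eta_{i,t}=T_i(\eps_{i,t})$ a.s.\ for fixed increasing functions $T_1,\dots,T_n$.
\end{cor}

\begin{proof}
Evaluate the conditional distribution function of $y_{i,t}$ given $\F_{t-1}=\Es_{t-1}$ and $y_{1,t},\dots,y_{i-1,t}$ at the realised value. In either model, the result is the probability integral transform of its $i$-th shock.
\end{proof}

\subsection{Further Remarks}

\begin{rem}
The flow cannot be unique. If $(x_t,\eta_t)$ is a representation, then so is the model with state $(x_t,\eta_{t+1})$ and shock $\eta_{t+1}$ at date $t$. Its flow is strictly larger.
\end{rem}

\begin{rem}
Some regularity of the rivals is necessary. With merely measurable maps, the whole observed history can be coded into a single real state. Conditional distribution functions then produce an invertible model for every smooth law.
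\end{rem}

\begin{rem}
The results do not extend to rivals with more shocks than observables. Let $y_t=\eps_t+2\eps_{t-1}$ with Student shocks, and write $\eps_t=\sigma_tZ_t$ with Gaussian $Z_t$. Agents who observe $y_s$ and $\sigma_s$ up to date $t$ regard $\eps_t$ as normal with the finite precision $\sum_{j\ge0}4^{-j}\sigma_{t-j}^{-2}$. The conditional mean and precision form a two-dimensional state, driven by two shocks, and these agents do not know $\eps_t$.
\end{rem}

\section{Conclusion and Future Research}

We have shown that the dynamic part of non-Gaussian identification does not rest on linearity. Among square, recoverable and piecewise analytic state space models, the shocks of a hyperbolic model with non-singular impact generate the least information flow, for almost every perturbation of their densities. For SVARMA models with non-singular impact, it suffices that all log-densities be regular and non-polynomial. In these cases, the fundamentalness regime is a lower bound for every hyperbolic nonlinear model of the same data, whatever its size.

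Three questions remain open. Theorem \ref{thm:nonlinear} does not decide whether a particular density is exceptional for a particular nonlinear mechanism. Theorem \ref{thm:linear} does not cover shocks whose log-density is piecewise but not globally polynomial, such as Laplace shocks. Finally, our results concern population laws. Turning the rank restriction \eqref{eq:rank} into a test for a given DSGE model would require an estimator of the score.

\end{document}
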